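# When Is the Maximum-Weight Matching Class Envy-free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matching of $m\ge n$ items to $n$ agents who are divided into $k$ classes and have i.i.d. utilities. Yokoyama and Igarashi showed that the maximum-weight matching is asymptotically class envy-free under a condition that makes $m$ at least quadratic in $kn$. We determine how far this can be improved. For every non-atomic distribution, $m=\omega(kn)$ items suffice, and some class sizes require this many. Our main result concerns distributions whose density is positive and Hölder of exponent greater than $1/2$ at the top of the support, such as the uniform distribution. For these, $m\ge n$ suffices if every class has $\omega(n^{2/3})$ members, and this bound is tight at $m=n$. More generally, we give an explicit asymptotic formula for the probability of class envy-freeness, provided that the smallest class size tends to infinity and $k$ is at most polynomial in it.

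## 1 Introduction

A planner who assigns houses to residents will often maximize their total utility. When the residents belong to different demographic groups, it is natural to ask whether this treats the groups fairly. In the model of Benabbou et al. [2], a class of agents *envies* another class if it could obtain more utility by distributing that class's items among its own members. A matching without such envy is *class envy-free*.

Yokoyama and Igarashi [15] initiated the study of this notion under random utilities. Consider $m$ items and $n$ agents in classes of sizes $n_1\le\dots\le n_k$. They showed that the maximum-weight matching is asymptotically class envy-free if $m/\log m=\Omega((k^2n_k)^2)$. In this regime the classes want disjoint bundles, so they do not compete. They also obtained class envy-freeness with a round-robin algorithm, for densities bounded above and below, when $m\ge k(n_k+2)$, $n_1=\Omega(n^{4/5})$, and $k$ lies in a suitable range. This leaves open whether welfare maximization remains fair when classes compete, and whether a polynomial lower bound on the class sizes can be necessary.

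**Our contributions.** We first show that, for every non-atomic distribution, $m=\omega(kn)$ items make the maximum-weight matching class envy-free with high probability. No weaker condition on $m$, $k$ and $n$ does so for all class sizes (Theorem 4).

We then consider *regular* distributions, whose density is positive and Hölder of exponent greater than $1/2$ at the top of the support. For $m\ge n$, $n_1\to\infty$ and $k\le n_1^{O(1)}$, we compute the probability of class envy-freeness up to an additive $o(1)$ (Theorem 6). The formula reveals a threshold at class size $n^{2/3}$.

- If $n_1=\omega(n^{2/3})$, the probability tends to $1$ for every $m\ge n$.
- If $m=n$, $k=2$ and $n_1\sim\lambda n^{2/3}$, it tends to $\Phi(0.911\ldots\cdot\lambda^{3/2})$, where $\Phi$ is the standard normal distribution function.
- If $m=n$, $n_1\to\infty$ and $n_1=o(n^{2/3})$, it tends to $1/2$ for two classes, and to $0$ for a suitable choice of the other classes.

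For regular distributions and fixed $k$, we also obtain a necessary and sufficient condition covering all class sizes and all $m\ge n$ (Corollary 8). Our negative results concern the maximum-weight matching; they do not rule out other class envy-free matchings.

The threshold comes from a symmetry. When $m=n$, an agent's own item and her favorite among all the *other* items have the same limiting distribution of rescaled utility. To first order, a small minority is therefore indifferent between its own bundle and that of the majority. Second-order effects give a minority of size $s$ an advantage of order $s^2/n$, while the noise has order $\sqrt s$. The two balance at $s=n^{2/3}$.

### 1.1 Related Work

**Asymptotic fair division.** Dickerson et al. [6] showed that welfare maximization is asymptotically envy-free for additive valuations when $m=\Omega(n\log n)$. Manurangsi and Suksompong [11] obtained sharper existence results. Building on Gan et al. [7], they also located the threshold for envy-free house allocation at $m/n=\mathrm e$. Manurangsi [10] recently proved existence for randomly renamed non-additive valuations, with a fixed number of agents dividing the number of items. These results do not cover the maximum-weight matching among classes.

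**Class fairness.** Class envy-freeness has also been studied for online matching with worst-case inputs [3, 8]. For random utilities, [15] is the closest work we know.

**Random assignment.** Aldous [1] proved the $\zeta(2)$ limit and found the limiting law of a matched cost. Exact formulas for exponential costs followed [9, 14], and Nair, Prabhakar and Sharma [14] showed that certain optimal costs have independent exponential increments.

Our proof builds on Mordant's central limit theorem for the optimal cost of a square matrix [13]. That work changes variables to shortest-path dual prices. It shows that the price gaps are close to independent exponentials, and that the matched costs are nearly independent given the prices. Lemmas 9 and 11 below adapt these ideas to rectangular matrices. Our version is exact for exponential costs and retains the unmatched entries, which determine envy.

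## 2 Model

Let $N=[n]$ be the set of agents and $I=[m]$ the set of items, where $d=m-n\ge0$. The agents are partitioned into $k\ge2$ nonempty classes $N_1,\dots,N_k$ of sizes $n_1\le\dots\le n_k$. Let $r=n-n_k$. Agent $i$ has utility $u_i(j)\in[0,1]$ for item $j$. For a matching $M$, let $M(N_p)$ be the bundle of class $p$, and let $u_p(M)$ be the total utility of its members.

**Definition 1 (Assignment valuation).** For $I'\subseteq I$, the value $v_p(I')$ is the largest total utility of a matching between $N_p$ and $I'$.

**Definition 2 (Class envy-freeness).** Class $p$ *envies* class $q\neq p$ if $u_p(M)<v_p(M(N_q))$. A matching is *class envy-free* (CEF) if no class envies another.

**Distributions.** The utilities are drawn independently from a fixed non-atomic distribution $\mathcal D$ on $[0,1]$. We call $\mathcal D$ *regular* if it has a density $f$ near $1$ such that $f(1)>0$ and $f(1-t)=f(1)+O(t^\gamma)$ for some $\gamma\in(1/2,1]$. The uniform and truncated normal distributions are regular.

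From now on, $M$ is the maximum-weight matching. Almost surely it is unique and matches every agent. Since it maximizes welfare, it is non-wasteful in the sense of [2]. We write $\mathrm{Exp}(\lambda)$ for the exponential distribution with rate $\lambda$, and $t_+=\max(t,0)$.

**Known results.** We use the inequalities of Bernstein, Chernoff, Harris and Pinsker, and the superadditivity of relative entropy with respect to a product measure; see [4]. We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [12]: the empirical distribution function of $s$ i.i.d. samples is uniformly within $t$ of the true one, except with probability at most $2\mathrm e^{-2st^2}$. Finally, we need the following uniform form of Cramér's theorem [5]. For $z<0$ it follows from the Berry–Esseen theorem.

**Lemma 3.** *Let $\xi_1,\dots,\xi_s$ be i.i.d. with mean $0$, variance $1$ and $\mathbb E\,\mathrm e^{t_0|\xi_1|}\le C_0$, where $t_0>0$. For large $s$ and $-1\le z\le s^{1/6}$,*
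$$\mathbf{Pr}\Big[\sum_i\xi_i<-z\sqrt s\Big]=\Phi(-z)\Big(1+O\Big(\frac{1+|z|^3}{\sqrt s}\Big)\Big),$$
*with constants depending only on $t_0$ and $C_0$.*

## 3 Arbitrary Distributions

Our first result shows that $m=\omega(kn)$ is the exact requirement for a guarantee covering all class sizes.

**Theorem 4.** *Suppose that $\mathcal D$ is non-atomic and $m\ge n$.*

*(a) For all class sizes, $\mathbf{Pr}[M\text{ is not CEF}]\le\dfrac{(k-1)n}{m-n+2}$.*

*(b) If $n_1=\dots=n_{k-1}=1$, then $\mathbf{Pr}[M\text{ is CEF}]\le\exp\Big(-\dfrac{(k-1)n}{12m}\Big)$.*

The proof of (a) compares two independent assignment problems.

**Lemma 5.** *Let $V$ and $V'$ be the maximum weights in independent random instances with $n_p$ agents and, respectively, $n_q$ and $d+n_p$ items. Then $\mathbf{Pr}[p\text{ envies }q]\le\mathbf{Pr}[V>V']$.*

*Proof.* Fix a matching $M_0$ of all agents, and condition on the utilities of its edges. The event $M=M_0$ is decreasing in the remaining utilities, while the event $v_p(M_0(N_q))>u_p(M_0)$ is increasing in them. Applying Harris's inequality and summing over $M_0$ gives
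$$\mathbf{Pr}[p\text{ envies }q]\le\mathbf{Pr}[V>u_p(M)],$$
where $V$ is independent of the instance.

Let $J$ be the set of items used by the maximum-weight matching between $N\setminus N_p$ and $I$. This matching can be extended by giving class $p$ utility $v_p(I\setminus J)$. The agents outside $N_p$ obtain no more total utility under $M$, so $u_p(M)\ge v_p(I\setminus J)$. Since $J$ is independent of the utilities of class $p$, the last quantity is distributed as $V'$. ∎

*Proof of Theorem 4.* (a) The value $V'$ is at least the maximum of $\ell=\lfloor(d+n_p)/n_q\rfloor$ independent copies of $V$. Hence $\mathbf{Pr}[V>V']\le1/(\ell+1)\le n_q/(d+2)$. Now sum over $p\ne q$.

(b) Every agent's favorite item is allocated, since otherwise she could switch to it. Thus a singleton class that misses its favorite item is envious. Let $T$ be the number of agents who miss their favorites. Given $T$, these agents form a uniformly random subset of $N$. Therefore $\mathbf{Pr}[M\text{ is CEF}]\le\mathbb E(1-\theta)^T$, where $\theta=(k-1)/n$.

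Reveal the favorites of $\lceil n/2\rceil$ agents. If fewer than $n/4$ are distinct, then $T\ge n/4$. Otherwise, counting the remaining agents who repeat one of these favorites shows that $T$ stochastically dominates $\mathrm{Bin}(\lfloor n/2\rfloor,n/(4m))$. Since $\lfloor n/2\rfloor\ge n/3$, both cases give the claimed bound. ∎

## 4 Regular Distributions

Define
$$\sigma^2=8\zeta(3)-4\zeta(2)\approx3.037,\qquad \kappa=8\zeta(5)-4\zeta(2)\zeta(3)\approx0.386.$$
We interpret $d\log(2+n/d)$ as $0$ when $d=0$.

**Theorem 6.** *Suppose that $\mathcal D$ is regular, $m\ge n$, $n_1\to\infty$, and $k\le n_1^K$ for a constant $K$. Then*
$$\mathbf{Pr}[M\text{ is CEF}]=\prod_{p=1}^{k-1}\Phi(z_p)+o(1),\qquad z_p=\frac{\sqrt{n_p}}{\sigma n}\Big(\zeta(3)\,r+\kappa\,n_p+d\log\Big(2+\frac nd\Big)\Big).$$

The three terms describe what makes the largest bundle less attractive to class $p$. That bundle omits the $r$ items of the other classes, the members of class $p$ would compete within it, and it omits the $d$ unallocated items.

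**Corollary 7.** *Suppose that $\mathcal D$ is regular and $n\to\infty$.*

*(a) If $n_1=\omega(n^{2/3})$ and $m\ge n$, then $\mathbf{Pr}[M\text{ is CEF}]\to1$.*

*(b) If $k=2$, $m=n$, $n_1\to\infty$ and $n_1/n^{2/3}\to\lambda\in[0,\infty)$, then*
$$\mathbf{Pr}[M\text{ is CEF}]\to\Phi\big((\zeta(3)+\kappa)\lambda^{3/2}/\sigma\big).$$

*(c) If $m=n$, $s\to\infty$ and $s=o(n^{2/3})$, there are class sizes with $n_1=s$ for which $\mathbf{Pr}[M\text{ is CEF}]\to0$.*

To state the next consequence, put
$$g=\frac{r+d\log(2+n/d)}{n},$$
so that $z_p=\Theta(\sqrt{n_p}\,g)$ for $p<k$.

**Corollary 8.** *Suppose that $\mathcal D$ is regular, $k$ is fixed, and $m\ge n\to\infty$. Then $\mathbf{Pr}[M\text{ is CEF}]\to1$ if and only if $\sqrt{n_1}\,g\to\infty$.*

For example, with two classes and a minority of size $n^a$, where $0<a<2/3$, a surplus of $d=\omega(n^{1-a/2}/\log n)$ items is necessary and sufficient.

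### 4.1 Outline of the Proof

Section 4.2 replaces the instance by a model in which the agents are independent given item prices. Section 4.3 compares an agent's own item with her favorite in another bundle. Section 4.4 corrects for members of one class who have the same favorite. Section 4.5 combines these estimates.

The case $m>4n$ follows from Lemma 5, so until Section 4.5 we assume $m\le4n$. Put
$$\delta=d/m\le3/4,\qquad L=(\log n)^2,\qquad F(y)=1/(1+\mathrm e^{-y}).$$
The notation $\tilde O$ hides powers of $\log n$. A probability is *negligible* if it is $n^{-\omega(1)}$. The letter $c$ denotes positive constants that may change between occurrences.

### 4.2 A Representation by Prices

We define a probability measure $Q$ on prices $x_j$ and costs $C_{ij}$, in which agent $i$ receives item $i$. The prices $x_1,\dots,x_n$ have density proportional to
$$\exp\Big(-\frac1m\sum_{i\le n}\sum_{j\le m}(x_i-x_j)_+\Big).$$
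If $d\ge1$, these prices are positive and $x_j=0$ for $j>n$. If $d=0$, they are taken modulo a common translation. Equivalently, the gaps $x_{(j+1)}-x_{(j)}$ between the sorted prices are independent $\mathrm{Exp}(j(m-j)/m)$ variables for $\max(d,1)\le j<m$, and the order of $x_1,\dots,x_n$ is uniformly random.

Independently, draw i.i.d. variables $E_{ij}\sim\mathrm{Exp}(1/m)$, and set
$$C_{ij}=(x_i-x_j)_++E_{ij}\quad(j\ne i),\qquad C_{ii}=\min_{j\in I}\big((x_j-x_i)_++E_{ij}\big).$$
Let $\varphi(i)$ be the index attaining this minimum. Then
$$C_{ii}+x_i\le C_{ij}+x_j\quad\text{for all }i,j,\tag{1}$$
and almost surely equality holds exactly for $j\in\{i,\varphi(i)\}$. The first $n$ items are the most expensive, so (1) shows that the diagonal is a minimum-cost matching.

Let $\mathcal F$ be the event that every orbit of $\varphi$ reaches an item $j>n$ (if $d\ge1$), or that all orbits reach the same fixed point (if $d=0$). Let $P=Q(\,\cdot\mid\mathcal F)$.

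**Lemma 9.** *We have $Q(\mathcal F)=\max(d,1)/m$. Under $P$, the matrix $C$ is distributed as an i.i.d. $\mathrm{Exp}(1/m)$ matrix conditioned on the diagonal being its minimum-cost matching.*

*Proof.* Divide all variables by $m$. Integrating over the gaps shows that the normalizing constant of the price density is
$$Z=n!\prod_{j=\max(d,1)}^{m-1}\frac1{j(m-j)}.$$
This equals $(d-1)!/(m-1)!$ if $d\ge1$, and $n!/((n-1)!)^2$ if $d=0$.

Fix a map $\varphi$ allowed by $\mathcal F$. Its *roots* are the items $j>n$, or its fixed point if $d=0$. Give the roots price zero. For non-roots, the equations $x_i=C_{i\varphi(i)}-C_{ii}+x_{\varphi(i)}$ determine $x$ from $C$. Let $\Omega_\varphi$ be the set of positive matrices for which these prices satisfy (1), strictly for $j\notin\{i,\varphi(i)\}$, and are positive on $[n]$ if $d\ge1$.

On the event that the minimizers are given by $\varphi$, almost surely $C\in\Omega_\varphi$. Conversely, every $C\in\Omega_\varphi$ satisfies $C_{ij}>(x_i-x_j)_+$, so it determines positive values $E_{ij}$ for $j\ne i$. The only remaining requirements are $E_{ii}>C_{ii}$ for non-roots and $E_{ii}=C_{ii}$ for a fixed point.

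The change of variables from the free prices, the off-diagonal $E_{ij}$, and the $E_{ii}$ of a fixed point to $C$ has Jacobian $\pm1$. Indeed, first shift each off-diagonal $E_{ij}$ to $C_{ij}$, and then replace each free $x_i$ by $C_{ii}$. The second step is triangular when the agents are ordered by their number of steps to a root. Integrating out the other $E_{ii}$ contributes the factors $\mathrm e^{-C_{ii}}$. Hence this event contributes the density
$$Z^{-1}\exp\Big(-\sum_{i,j}C_{ij}\Big)\quad\text{on }\Omega_\varphi .$$

Now give each arc $i\to j$ the length $C_{ij}-C_{ii}$. The diagonal is optimal exactly when no cycle, and no path to an item $j>n$, has negative length. In that case, outside a null set, $C\in\Omega_\varphi$, where $x_i$ is the distance from $i$ to the roots and $\varphi(i)$ is the first step of the unique shortest path. Conversely, if $C\in\Omega_\varphi$, summing (1) along paths shows that the diagonal is optimal and that $\varphi$ follows shortest paths. Thus almost every matrix with optimal diagonal lies in exactly one $\Omega_\varphi$ if $d\ge1$. If $d=0$, it lies in exactly $n$ of them, one for each root.

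This proves the second claim. The diagonal of an i.i.d. matrix is optimal with probability $d!/m!$. Therefore $Q(\mathcal F)=d!/(m!Z)=d/m$ if $d\ge1$, and $Q(\mathcal F)=n/(n!Z)=1/n$ if $d=0$. ∎

In particular, events that are negligible under $Q$ are negligible under $P$. For events involving few agents, more is true.

**Lemma 10.** *Let $R\subseteq N$. Under $P$, replacing the rows $(E_{ij})_{i\in R,\,j\in I}$ by fresh i.i.d. $\mathrm{Exp}(1/m)$ variables changes the joint law of $x$ and these rows by at most $\sqrt{|R|\log m/n}$ in total variation.*

*Proof.* The relative entropy of $P$ with respect to $Q$ is $\log(1/Q(\mathcal F))\le\log m$. Take $\lfloor n/|R|\rfloor$ disjoint sets of $|R|$ agents. Under $Q$, their rows are independent of each other and of $x$. By the chain rule and superadditivity, their conditional relative entropies given $x$ sum to at most $\log m$. These entropies are equal, because $Q$ and $\mathcal F$ are invariant under relabeling the agents together with their items. Each is therefore at most $2|R|\log m/n$, and Pinsker's inequality applies. ∎

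Put $\varepsilon=L^2/\sqrt n$. Call the sorted prices *typical* if, after a translation, they all lie in $[-L/8,L/8]$ and satisfy $|F(x_{(j)})-j/m|\le\varepsilon$ for $d<j\le m$.

**Lemma 11.** *Under $Q$, and hence under $P$, the prices are typical except with negligible probability.*

*Proof.* Let $y_1<\dots<y_m$ have independent gaps $y_{j+1}-y_j\sim\mathrm{Exp}(j(m-j)/m)$, with $y_{\lceil m/2\rceil}=0$. The sorted prices are distributed as a translate of $(y_{\max(j,d)})_j$.

Write $j'=\min(j,m+1-j)$. The $j$th gap has mean $1/j+1/(m-j)$, so $\mathbb Ey_j=F^{-1}(j/(m+1))+O(1/j')$. The gaps making up $y_j$ have means $O(1/j')$ and total variance $O(1/j')$. By Bernstein's inequality, $|y_j-\mathbb Ey_j|\le L/(10\sqrt{j'})$ for all $j$, except with negligible probability. This gives $|y_j|\le L/8$.

If $j'\ge L^2$, then $F'=O(j'/m)$ between $y_j$ and $F^{-1}(j/(m+1))$. Hence $|F(y_j)-j/m|=O(L/\sqrt m)$. The remaining indices follow by monotonicity. ∎

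Let $\bar C_{ij}=\min(C_{ij},L)$ denote the *capped* costs.

**Lemma 12.** *For regular $\mathcal D$, the instance can be coupled with $P$ so that the following holds with probability $1-o(1)$. After renaming the items, $M$ is the diagonal, every $C_{ii}<L$, and*
$$\min\{mf(1)(1-u_i(j)),\,L\}=\bar C_{ij}\quad\text{for all }i,j.$$

*Proof.* On $[0,L)$, both $mf(1)(1-u_i(j))$ and $\mathrm{Exp}(1/m)$ have density $(1+O((L/m)^\gamma))/m$. Their capped laws thus have $\chi^2$-divergence $O((L/m)^{1+2\gamma})$. The relative entropy of all $nm$ capped entries is $\tilde O(n^{1-2\gamma})=o(1)$. We may therefore couple the two capped matrices to agree with probability $1-o(1)$. Rename the items so that the optimum of the exponential matrix is the diagonal, and apply Lemma 9.

Under $Q$, each $\min_jE_{ij}$ is $\mathrm{Exp}(1)$. Except with negligible probability under $P$, the prices therefore differ by at most $L/4$ and every $C_{ii}\le L/2$. Then (1) also holds for $\bar C$, so the diagonal is optimal for the capped costs. Removing the cap from the original costs leaves the diagonal unchanged and makes no other matching cheaper. Hence $M$ is the diagonal. ∎

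The bundle of class $q$ is now the set of items $N_q$. For $i\in N_p$ and $q\neq p$, put
$$A_i=\bar C_{ii},\qquad B_i^q=\min_{j\in N_q}\bar C_{ij},\qquad S_{pq}=\sum_{i\in N_p}(B_i^q-A_i).$$
Since $v_p(M(N_q))\le\sum_{i\in N_p}\max_{j\in N_q}u_i(j)$, on the event of Lemma 12 we have
$$S_{pq}\ge0\ \Longrightarrow\ p\text{ does not envy }q.\tag{2}$$

Let $Q'$ denote $Q$ conditioned on a fixed typical vector of sorted prices, translated as in the definition. All estimates under $Q'$ will be uniform in this vector.

### 4.3 Comparing an Agent's Item with Another Bundle

We introduce a limiting version of one agent, with parameters $\delta$ and $\rho\in[0,1)$. Let $U$ be uniform on $(\delta,1)$, and let $X=F^{-1}(U)$. Independently, take a Poisson process of points $(y,\xi)\in\mathbb R\times(0,\infty)$ with intensity $\mathrm dF(y)\,\mathrm d\xi$. Mark each point with $F(y)>\delta$ independently with probability $1-\rho$. Define
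$$A^*=\min_{\text{all points}}\big((y-X)_++\xi\big),\qquad B^*=\min_{\text{marked points}}\big((X-y)_++\xi\big),\qquad\Delta=B^*-A^*.$$
When $\delta=\rho=0$, the reflection $(X,y)\mapsto(-X,-y)$ preserves the law and exchanges $A^*$ with $B^*$. This is the symmetry mentioned in the introduction.

**Lemma 13.** *Let $\delta\le3/4$, $\rho\le1/2$ and $h=\rho+\delta\log(1/\delta)$. Uniformly in these parameters, $\mathbf{Pr}[|\Delta|>t]=O(\mathrm e^{-t/9})$, $\mathbb E\Delta\ge ch$, and*
$$\mathbb E\Delta=\zeta(3)\rho+\delta\log(1/\delta)+O(h^{3/2}),\qquad\mathrm{Var}\,\Delta=\sigma^2+O(h^{1/2}).$$

*Proof.* Note that $\delta=O(h)$. Let $G(u,t)=1/(u+(1-u)\mathrm e^t)$, so that $\int_0^1G(u,t)\,\mathrm du=t/(\mathrm e^t-1)$. Given $U=u$, the Poisson void probabilities are
$$\mathbf{Pr}[A^*>t]=\exp\Big(-\int_0^tF(X+\tau)\,\mathrm d\tau\Big)=G(1-u,t),$$
$$\mathbf{Pr}[B^*>t]=\exp\Big(-(1-\rho)\int_0^t\min\{1-F(X-\tau),1-\delta\}\,\mathrm d\tau\Big).$$
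The second probability lies between $G(u,t)^{1-\rho}$ and $G(u,t)^{(1-\rho)(1-\delta)}\le G(u,t)^{1/8}$. The tail bound follows by Jensen's inequality.

We split $\mathbb E\Delta$ into three nonnegative terms, passing through the survival functions $G(1-u,t)$, $G(u,t)$, $G(u,t)^{1-\rho}$, and that of $B^*$.

*First term.* Let $b(u)=\int_0^\infty G(u,t)\,\mathrm dt=-\log(1-u)/u$. The first term is
$$\mathbb E[b(U)-b(1-U)]=\frac1{1-\delta}\int_0^\delta\big(b(1-u)-b(u)\big)\,\mathrm du=\delta\log\frac1\delta+O\Big(\delta^2\log\frac1\delta\Big).$$
It is positive for $0<\delta<1$, because $b$ is increasing. By continuity, it is at least $c\,\delta\log(1/\delta)$ for $\delta\le3/4$.

*Second term.* We have $0\le G^{1-\rho}-G-\rho G\log(1/G)\le\rho^2t^2G^{1/2}$ and
$$\int_0^\infty\!\!\int_0^1G\log\frac1G\,\mathrm du\,\mathrm dt=\int_0^\infty\frac{t^2\,\mathrm dt}{2(\mathrm e^t-1)}=\zeta(3).$$
The range $u\le\delta$ contributes $O(\delta)$ to this integral, while $u\ge3/4$ contributes a positive constant. So the second term is $\zeta(3)\rho+O(h^2)$, and it is at least $c\rho$.

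*Third term.* The last two survival functions agree until time $X-F^{-1}(\delta)$, when they equal $(\delta/u)^{1-\rho}$. Afterwards, both hazard rates lie in $[(1-\rho)(1-\delta),1-\rho]$. The third term is therefore at most $8\delta\,\mathbb E(\delta/U)^{1/2}=O(\delta^{3/2})$.

For the variance, first let $\delta=\rho=0$, and consider the point $(y,\xi)$ with the smallest $\xi$. If $y\ge X$, then $\Delta\le0$. Otherwise $A^*=\xi$, and memorylessness gives $\Delta=\min(X-y,B')$, where $B'$ is a fresh copy of $B^*$ given $X$. Thus, for $t>0$,
$$\mathbf{Pr}[\Delta>t]=\mathbb E[F(X-t)G(U,t)]=\int_0^1uG(u,t)^2\,\mathrm du=\frac{\mathrm e^t-1-t}{(\mathrm e^t-1)^2}.$$
By symmetry,
$$\mathrm{Var}\,\Delta=4\int_0^\infty t\,\mathbf{Pr}[\Delta>t]\,\mathrm dt=4\big(\zeta(2)-2(\zeta(2)-\zeta(3))\big)=\sigma^2.$$

To obtain general parameters from this case, resample $U$ if $U\le\delta$, and then introduce the marks. This changes $\Delta$ only if $U$ was resampled or the point attaining $B^*$ is left unmarked. Given $X$ and $B^*$, that point's coordinate $y$ has law $F$ conditioned on $y\ge X-B^*$. So a change has probability at most $2\delta+\rho$. The tail bound and the Cauchy–Schwarz inequality complete the proof. ∎

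We next couple the actual agents to independent limiting agents. Put
$$\bar\Delta=\min(B^*,L)-\min(A^*,L),\qquad w=\mathrm e^{\sqrt{\log n}},\qquad\beta_p=n_p^{0.4}+n_pn^{-0.45}.$$

**Lemma 14.** *Fix $q$, and let $\rho=1-n_q/n$. Under $Q'$, there is a coupling with i.i.d. copies $(\bar\Delta_i)_{i\notin N_q}$ of $\bar\Delta$ such that, for each $p\ne q$, the inequality*
$$\Big|S_{pq}-\sum_{i\in N_p}\bar\Delta_i\Big|\le\beta_p$$
*fails with negligible probability if $n_p\ge w$, and with probability at most $n^{-1/2+o(1)}$ otherwise.*

*Proof.* Draw i.i.d. variables $U_i$ uniformly from $(\delta,1)$, and put $X_i=F^{-1}(U_i)$. Assign the price $x_{(d+j)}$ to the item of the agent with the $j$th smallest $U_i$.

By DKW and typicality, the following hold except with negligible probability. First, $|F(x_i)-U_i|\le2\varepsilon$ for all $i\in N$. Second, if $T$ is a class or the complement of a class, the empirical distribution function of $(x_i)_{i\in T}$ is uniformly within $\tilde O(|T|^{-1/2})$ of the distribution function of $X$. Since $|x_i|\le L$ and $X$ has exponential tails, integrating this bound gives
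$$\mathcal W\Big(\text{empirical law of }(x_i)_{i\in T},\ \text{law of }X\Big)=\tilde O(|T|^{-1/2}).\tag{3}$$
Here $\mathcal W$ is the Wasserstein distance, the least expected absolute difference under a coupling.

Condition on the $U_i$. Using optimal couplings for $T=N_q$ and $T=N\setminus N_q$, we obtain a law $\nu$ of triples $(j,y,\text{mark})$ with these properties:

- The label $j$ is uniform on $I$, and $(y,\text{mark})$ is distributed as in the limiting model.
- The triple is marked exactly when $j\in N_q$, and $F(y)\le\delta$ exactly when $j>n$.
- Whenever (3) holds, $\mathbb E_\nu\big[|x_j-y|\,\mathbf 1\{j\le n\}\big]=\tilde O(n^{-1/2})$.

For each $i\notin N_q$, take an independent Poisson process with intensity $\nu\otimes\mathrm d\xi$. Let $E_{ij}$ be the smallest $\xi$ among its points labeled $j$. These are i.i.d. $\mathrm{Exp}(1/m)$ variables, as required. Forgetting the labels gives a process whose law does not depend on the conditioning. Together with $U_i$, these processes therefore define i.i.d. limiting agents.

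The variables $A_i$ and $B_i^q$ are the capped minima defining $A^*$ and $B^*$, with $(X_i,y)$ replaced by $(x_i,x_j)$. A point with $j>n$ contributes exactly $\xi$ to both $A_i$ and $A^*$. Let $Z_i$ be the sum of $|x_j-y|$ over the points with $\xi\le L$ and $j\le n$. Then
$$|B_i^q-A_i-\bar\Delta_i|\le2\min(L,|x_i-X_i|)+2\min(L,Z_i).$$
When $|F(x_i)-U_i|\le2\varepsilon$, the first minimum is at most $L\min\{1,4\varepsilon/\min(U_i,1-U_i)\}$. These upper bounds are i.i.d. with mean $\tilde O(n^{-1/2})$. The second minima are conditionally i.i.d., and have mean $\tilde O(n^{-1/2})$ when (3) holds.

A sum of $n_p$ such variables exceeds $\beta_p/4$ with probability $\tilde O(n_pn^{-1/2})$ by Markov's inequality. By the Chernoff bound, this probability is also at most $\exp(-c\beta_p/L)$. Use the former bound if $n_p<w$, and the latter otherwise. ∎

### 4.4 Competition Within a Class

For $p<k$, let $Y_p$ be the minimum capped cost of matching all of $N_p$ into the bundle $N_k$, minus $\sum_{i\in N_p}B_i^k$. An item $j\in N_k$ is *cheap* for $i\in N_p$ if $C_{ij}<L$. It is *private* to $i$ if it is cheap for $i$ and for no other member of $N_p$.

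If every member has a private item, the optimal capped matching uses only cheap edges. Otherwise, moving an agent of cost $L$ to her private item, and exchanging with its holder if necessary, would lower the cost. In this case, on the event of Lemma 12,
$$p\text{ envies }k\iff S_{pk}+Y_p<0.\tag{4}$$

**Lemma 15.** *Suppose that $p<k$, $\sqrt{n_p}\,g\le L$ and $r\le n/2$, and let $0<\eta\le1$. Under $Q'$, with probability $1-\tilde O(n_p/(\eta^2n))$, every member of $N_p$ has a private item and*
$$|Y_p-\kappa n_p^2/n|\le\eta\sqrt{n_p}.$$

*Proof.* Since $n_p\le r\le gn$, we have $n_p^{3/2}\le Ln$. Condition on an order of the prices satisfying (3). The edges between $N_p$ and $N_k$ are then independently cheap, each with probability between $L/(2m)$ and $L/m$. Each item is private to a given agent with probability at least $L/(4m)$, independently over items. As $n_k\ge m/8$, all members have private items except with negligible probability.

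*Reduction to pairs.* Let $J_i$ be the least costly item of $N_k$ for agent $i$. Let $\Gamma_i$ be the difference between her two smallest capped costs in $N_k$. Put
$$H=\sum_{\{i,i'\}\subseteq N_p}\mathbf 1\{J_i=J_{i'}\}\min(\Gamma_i,\Gamma_{i'}).$$
Join two members of $N_p$ if they share a cheap item. When all members have private items, both $Y_p$ and $H$ split over the components of this graph. Their contributions agree on isolated vertices, and on two-vertex components with exactly one shared item. On any other component, they differ by at most $2L$ times its number of edges.

The number of edges in these other components is at most twice the number of two-edge paths, plus the number of pairs sharing two items. These counts have expectations $\tilde O(n_p^3/n^2)$ and $\tilde O(n_p^2/n^2)$. By Markov's inequality and $n_p^{3/2}\le Ln$, we have $|Y_p-H|\le\eta\sqrt{n_p}/2$ except with probability $\tilde O(n_p/(\eta n))$.

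Terms of $H$ indexed by disjoint pairs are independent. Each term is at most $L$ and vanishes unless its pair is joined. Hence
$$\mathrm{Var}\,H=\tilde O(n_p^2/n+n_p^3/n^2)=\tilde O(n_p^2/n).$$

*The mean.* For $j\in N_k$ and $0<z<L$, integrating over $C_{ij}=t$ gives
$$\mathbf{Pr}[J_i=j,\ \Gamma_i>z]=\frac{\mathrm e^{z/m}}m\int\mathbf 1\{(x_i-x_j)_+<t<L-z\}\,\mathbf{Pr}[B_i^k>t+z]\,\mathrm dt.$$
The bundle $N_k$ omits only $d+r=O(gn)$ items, and $g=\tilde O(n_p^{-1/2})$. By typicality, for $t<L$,
$$\mathbf{Pr}[B_i^k>t]=\exp\Big(-\int_0^t\frac{|\{j\in N_k:x_j\ge x_i-\tau\}|}m\,\mathrm d\tau\Big)=G(F(x_i),t)+\tilde O(n_p^{-1/2}).$$
Thus $m\,\mathbf{Pr}[J_i=j,\Gamma_i>z]$ equals, up to $\tilde O(n_p^{-1/2})$,
$$\int\mathbf 1\{(x_i-x_j)_+<t<L-z\}\,G(F(x_i),t+z)\,\mathrm dt.$$
This function is bounded by $L$ and is $O(L)$-Lipschitz in $x_i$ and $x_j$. Substitute it into
$$\mathbb EH=\sum_{\{i,i'\}}\sum_{j\in N_k}\int_0^L\mathbf{Pr}[J_i=j,\Gamma_i>z]\,\mathbf{Pr}[J_{i'}=j,\Gamma_{i'}>z]\,\mathrm dz.$$

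The law of $X$ is within Wasserstein distance $O(\delta\log(1/\delta))=O(g)$ of $F$. By (3), the empirical price laws of both $N_p$ and $N_k$ are therefore within $\tilde O(n_p^{-1/2})$ of $F$. Replace them by $F$, and then remove the truncation at $L$ using $\int_0^1G(u,t)\,\mathrm du=t/(\mathrm e^t-1)$. We obtain
$$\mathbb EH=\frac{n_p^2}n\Big(\frac12\int_0^\infty\!\!\int\psi(y,z)^2\,\mathrm dF(y)\,\mathrm dz+\tilde O(n_p^{-1/2})\Big),$$
where
$$\psi(y,z)=\int_0^\infty\!\!\int_0^{F(y+t)}G(u,t+z)\,\mathrm du\,\mathrm dt.\tag{5}$$
Appendix A shows that the leading constant is $\kappa$. Hence $\mathbb E(H-\kappa n_p^2/n)^2=\tilde O(n_p^2/n)$, and Chebyshev's inequality finishes the proof. ∎

### 4.5 Putting the Pieces Together

*Proof of Theorem 6.* By passing to subsequences, we may treat $m>4n$ and $m\le4n$ separately.

**Many items.** Suppose that $m>4n$. Then $z_p\ge c\sqrt{n_1}$, so the product tends to $1$.

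Write $1-u_i(j)$ in distribution as $\chi(\xi)$, where $\xi\sim\mathrm{Exp}(1)$ and $\chi$ is nondecreasing. Regularity gives $\chi(t)\sim t/f(1)$ as $t\to0$. In Lemma 5, bound $V$ by the sum of its row maxima, and bound $V'$ by letting the agents choose greedily. With independent $\xi_i,\xi_i'\sim\mathrm{Exp}(1)$, this gives the stochastic bounds
$$V\le n_p-\sum_{i=1}^{n_p}\chi(\xi_i/n),\qquad V'\ge n_p-\sum_{i=1}^{n_p}\chi(\xi_i'/(3n)).$$
Except with negligible probability, all $\xi_i$ and $\xi_i'$ are at most $L$. For large $n$, the event $V>V'$ then implies $\sum_i(\xi_i'-2\xi_i)>0$. This has probability at most $(8/9)^{n_p}$, since $\mathbb E\,\mathrm e^{(\xi_i'-2\xi_i)/4}=8/9$. A union bound over at most $n_1^{2K}$ pairs settles this case.

**Easy pairs.** From now on $m\le4n$, so $g=O(1)$. Since $(d/n)\log(2+n/d)=\frac\delta{1-\delta}\log(1+1/\delta)$, we have
$$g=\Theta\Big(\frac rn+\delta\log\frac1\delta\Big),\qquad\frac dn\log\Big(2+\frac nd\Big)=\delta\log\frac1\delta+O(g^2).\tag{6}$$
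Call a class $p<k$ *critical* if $\sqrt{n_p}\,g\le\log n_1$. Call an ordered pair $(p,q)$ of distinct classes *easy* unless $q=k$ and $p$ is critical. Put $g_k=g$, and $g_q=1$ for $q<k$.

For an easy pair, $n_pg_q^2\ge(\log n_1)^2$. Moreover $g_q\ge n^{-1/3}$, because for $q=k$ we have $ng^3\ge n_pg^2\ge1$. It follows that $\beta_p=o(n_pg_q)$.

The variable $\bar\Delta$ is stochastically increasing in $\rho$. For a lower bound, we may thus replace $\rho=1-n_q/n$ by $\min(\rho,1/2)$, which equals $1/2$ when $q<k$. Lemma 13 and (6) then give $\mathbb E\Delta\ge cg_q$, and $\bar\Delta=\Delta$ except with negligible probability. By Lemma 14 and Bernstein's inequality,
$$Q'[S_{pq}<0]\le\exp(-cn_pg_q^2)+n^{-\omega(1)}+\mathbf 1\{n_p<w\}\,n^{-1/2+o(1)}.\tag{7}$$
These bounds sum to $o(1)$ over all easy pairs. Indeed, there are at most $n_1^{2K}$ pairs, and this number is $n^{o(1)}$ if some $n_p<w$.

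**Removing the conditioning.** Let $R$ be the union of the classes $p<k$ with $\sqrt{n_p}\,g\le w$. It contains all critical classes. The inequality $n\le kn_k$ gives $n_k\ge n^{1/(K+1)}$. Hence (7) is negligible for every class $p$ outside $R$ and every $q\ne p$. By Lemmas 9, 11 and 12, and by (2), with probability $1-o(1)$ none of these classes is envious.

We have $|R|\le gn$. If $R$ is nonempty, then $n_1\le(w/g)^2$, so also $|R|\le k(w/g)^2\le(w/g)^{2K+2}$. Use the first bound if $g\le n^{-1/(2K+3)}$, and the second otherwise. For large $n$, this gives
$$|R|\le n^{1-a},\qquad a=1/(2K+4).$$

For classes in $R$, the variables $S_{pq}$ and $Y_p$ and the existence of private items depend only on the prices and the rows in $R$. Under $P$, the sorted prices are typical with high probability, and their order is uniformly random by symmetry. By Lemma 10, we may therefore compute the remaining probabilities under $Q'$, at a total error of $o(1)$. By (2) and (7), only the envy of critical classes toward class $k$ remains.

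**Critical classes.** If a critical class exists, then $g\le\log n_1/\sqrt{n_1}$, and in particular $r\le n/2$. Apply Lemma 14 with $q=k$, and apply Lemma 15 with $\eta=n^{-a/3}$ to every critical class. The failure probabilities in Lemma 14 sum to $o(1)$ as above. Those in Lemma 15 sum to $\tilde O(|R|/(\eta^2n))=o(1)$.

Critical classes have $n_p=\tilde O(n^{2/3})$, so $\beta_p\le2n_p^{0.4}$. With probability $1-o(1)$, all their members therefore have private items, and each critical class satisfies
$$S_{pk}+Y_p=\sum_{i\in N_p}\Delta_i+\frac{\kappa n_p^2}n+O(\sqrt{n_p}\,n_1^{-c}).$$
Let $W_p$ be $\sum_{i\in N_p}\Delta_i$ normalized to mean $0$ and variance $1$. These variables are independent. We have $z_p=O(\log n_1)$ and $n_pg^{3/2}=O(\sqrt{n_p}\,n_1^{-c})$. Lemma 13 with $\rho=r/n$, together with (6), now gives
$$\frac{S_{pk}+Y_p}{\sqrt{n_p\mathrm{Var}\,\Delta}}=W_p+z_p+O(n_1^{-c}).$$

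By (4), the probability that no critical class envies class $k$ lies, up to $o(1)$, between the two products
$$\prod_{p\text{ critical}}\big(1-\mathbf{Pr}[W_p<-z_p\pm n_1^{-c}]\big).$$
By Lemma 3, the probabilities inside are $(1+o(1))\Phi(-z_p)$, uniformly in $p$. Since $\Phi(-z_p)\le1/2$, both products equal $\big(\prod_{p\text{ critical}}\Phi(z_p)\big)^{1+o(1)}$. This differs from $\prod_{p\text{ critical}}\Phi(z_p)$ by $o(1)$.

Finally, every other class $p<k$ has $z_p\ge c\log n_1$. The product of the corresponding factors $\Phi(z_p)$ is $1-o(1)$, which proves the theorem. ∎

*Proof of Corollary 7.* In (a), we have $k\le n/n_1\le n_1$ and $z_p\ge c(k-1)n_1^{3/2}/n$. Hence $\sum_{p<k}\Phi(-z_p)\to0$. Part (b) follows by substituting $r=n_1$ and $d=0$.

For (c), take $k-1$ classes of size $s$ and put the remaining agents in one class. Let $k\to\infty$ slowly enough that $k\le s$ and $ks^{3/2}\le n$. All $z_p$ are then bounded, so the product tends to $0$. ∎

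*Proof of Corollary 8.* We pass to subsequences. If $n_1\to\infty$, Theorem 6 gives the claim. If $n_1$ is constant and $g\to\infty$, then $m/n\to\infty$, and Theorem 4(a) applies. It remains to show that envy has probability $\Omega(1)$ when $n_1$ is constant and $m=O(n)$.

The number of items that are the favorite of at least two agents is at most $n$ and has expectation $\Omega(n)$. It is therefore $\Omega(n)$ with probability $\Omega(1)$. For each such item, choose an agent who likes it most but does not receive it, and draw an arc from her to its owner. These arcs have distinct tails and distinct heads, so $\Omega(n)$ of them are vertex-disjoint.

Since $M$ does not depend on the classes, we may now choose the partition into classes uniformly at random. As $n_k\ge n/k$, with probability $\Omega(1)$ every member of $N_1$ is the tail of one of these arcs and its head lies in $N_k$. Class $1$ then envies class $k$. ∎

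## 5 Conclusion

We determined the limits of the guarantee of Yokoyama and Igarashi for the maximum-weight matching. For non-atomic distributions and unrestricted class sizes, the right condition is $m=\omega(kn)$. For regular distributions and unrestricted $m\ge n$, it is $n_1=\omega(n^{2/3})$.

Two questions remain open. First, our comparison with exponential costs uses regularity. Because the first-order terms cancel exactly, a density that is merely bounded above and below might have a different threshold. Second, Theorem 6 does not cover a number of classes that is superpolynomial in $n_1$, such as many classes of constant size.

## A Omitted Material From Section 4.4

Let $\kappa'=\frac12\iint\psi^2\,\mathrm dF\,\mathrm dz$, with $\psi$ as in (5). We show that $\kappa'=\kappa$.

Put $v=F(y-z)$ and $\tau=t+z$. Evaluating the inner integral in (5) gives
$$\psi(y,z)=\int_z^\infty h_v(\tau)\,\mathrm d\tau,\qquad h_v(\tau)=\frac{\log(1+v(\mathrm e^\tau-1))}{\mathrm e^\tau-1}.$$
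Also $\mathrm dF(y)=F'(F^{-1}(v)+z)\,\mathrm dv/(v(1-v))$. Expanding the square and integrating over $z$ first, we obtain
$$\kappa'=\int_0^1\!\iint_{0<\tau<\tau'}h_v(\tau)h_v(\tau')\,\frac{\mathrm e^\tau-1}{1+v(\mathrm e^\tau-1)}\,\mathrm d\tau\,\mathrm d\tau'\,\mathrm dv.$$
The substitutions $s=v(\mathrm e^\tau-1)$ and $s'=v(\mathrm e^{\tau'}-1)$ turn this into
$$\kappa'=\iint_{0<s<s'}\frac{\log(1+s)\log(1+s')}{(1+s)s'}\int_0^1\frac{v\,\mathrm dv}{(v+s)(v+s')}\,\mathrm ds\,\mathrm ds'.$$
The inner integral is $\big(s'\log(1+1/s')-s\log(1+1/s)\big)/(s'-s)$. With $\alpha=1/(1+s)$, $\beta=1/(1+s')$ and $b(u)=-\log(1-u)/u$, we get
$$\kappa'=\iint_{0<\beta<\alpha<1}\log\alpha\,\log\beta\,\Big(\frac{b(\alpha)}{1-\beta}-\frac{b(\alpha)-b(\beta)}{\alpha-\beta}\Big)\,\mathrm d\alpha\,\mathrm d\beta.$$

Let $\mathrm{Li}_2(\alpha)=\sum_{j\ge1}\alpha^j/j^2$, so that $b=\mathrm{Li}_2'$, and let
$$T=\sum_{i,j\ge1}\frac1{i^2j^2(i+j)}=\int_0^1\frac{\mathrm{Li}_2(\alpha)^2}\alpha\,\mathrm d\alpha.$$
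The divided difference of $b$ equals $\sum_{i,j\ge1}\alpha^{i-1}\beta^{j-1}/(i+j)$. By symmetry, it contributes $-T/2$. For the other term, use
$$\int_0^\alpha\frac{-\log\beta}{1-\beta}\,\mathrm d\beta=\mathrm{Li}_2(\alpha)+\log\alpha\,\log(1-\alpha).$$
Integration by parts shows that the first summand contributes $T/2$. Hence
$$\kappa'=\int_0^1\frac{\log^2\alpha\,\log^2(1-\alpha)}\alpha\,\mathrm d\alpha=4\sum_{j>i\ge1}\frac1{j^4\,i}=8\zeta(5)-4\zeta(2)\zeta(3),$$
where the last step is Euler's identity $\sum_{j>i\ge1}j^{-4}i^{-1}=2\zeta(5)-\zeta(2)\zeta(3)$. ∎
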